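\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb, microtype, geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{quest}[thm]{Question}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oP}{\overline{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}[1]{\mathcal{V}_{#1}}
\newcommand{\cE}[1]{\mathcal{E}_{#1}}
\newcommand{\val}{\mathbb{V}}

\title[Non-alternating games on irreducible graphs]{Non-alternating mean payoff games on irreducible graphs: a short proof of the equilibrium theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
T. Meyerovitch and A. Young proved that the non-alternating mean payoff game on two finite irreducible graphs has a Nash equilibrium, whose payoff is the limit of the normalized values of the finite games. We give a short proof that rests on one elementary inequality and K\H{o}nig's lemma. It requires only the second player's graph to be irreducible. The first player's graph may be any finite graph without sinks.
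\end{abstract}

\maketitle

\section{Introduction}

This note concerns the non-alternating mean payoff games of T. Meyerovitch and A. Young \cite{MY25}, which are relatives of the games of A. Ehrenfeucht and J. Mycielski \cite{EM}. Alice announces a whole walk $(e_1,e_2,\ldots)$ in a finite directed graph $G$. Having seen it, Bob answers with a walk $(f_1,f_2,\ldots)$ in a second graph $H$, and pays her the long-run average of the scores $P(e_j,f_j)$. When $P$ counts mismatched labels, such games describe the covering radius of a constrained system \cite{EMS}.

The main theorem of \cite{MY25} says that if $G$ and $H$ are irreducible, then the infinite game has a Nash equilibrium, and its payoff is the limit of the normalized values of the $n$-round games. The proof there first obtains the limit, by comparing the values at different initial positions and applying a subadditivity theorem of de Bruijn and Erd\H{o}s. It then builds both strategies from optimal blocks of growing length, joins the blocks by walks adapted to the periods of the two graphs, and estimates the accumulated errors.

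Two other works treat closely related statements under mixing hypotheses. Young \cite[Proposition 2.8 and Theorem 2.13]{Young} shows, for topological dynamical systems, that the normalized values converge when Bob's system has the specification property, and identifies the limit with an infinite-horizon sup-inf when both systems have it. For primitive graphs and integer scores, Meyerovitch and Young \cite{MY26} prove that the limit is rational and computable. They work with maximal elements in sets of min-plus matrices, and obtain ``non-improvable'' infinite walks by compactness.

Our proof does not establish the limit first. We let $\lambda$ be the \emph{upper} limit of the normalized values and show that each player can secure $\lambda$. Bob plays a limit of his best replies in the finite games. Alice moves to the start of a walk along which she never falls more than a constant behind the rate $\lambda$. Such a walk exists, since otherwise every long walk could be cut into short pieces that earn less than this rate. All the assertions of the theorem follow from these two facts. We need no subadditivity theorem, no periods, no schedule of blocks and no min-plus algebra. Moreover, Alice never has to return to a vertex, so $G$ need not be irreducible.

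The ingredients have precedents. Our one inequality, Lemma~\ref{lem:split}, is a form of an estimate that occurs in the proof of \cite[Theorem 3.1]{MY25} and, for primitive graphs, in \cite[Lemma 4.6]{MY26}. A compactness construction of Bob's reply appears in \cite[Lemma 5.1]{MY26}, and trajectories with bounded excess cost are classical in optimal control \cite{Leizarowitz}. Alice's walk is an analogue of the points with all ergodic averages at least the mean found by Peres \cite{Peres}. Cutting an orbit into pieces of bounded length is a standard device from proofs of ergodic theorems, as in \cite{KW}. No result of these papers is used in our proofs.

Section~\ref{sec:def} fixes notation, and Section~\ref{sec:nash} contains the theorem and its complete proof. Section~\ref{sec:questions} derives a rate of convergence for irreducible graphs and recalls a question that the method does not settle.

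\section{Defining the game}\label{sec:def}

Graphs are finite and directed, may have loops and parallel edges, and have no sinks. We write $\cV{G}$ and $\cE{G}$ for the vertices and edges of $G$, and $\cW_n(G,v)$ for the set of walks with $n\ge 0$ edges that start at $v$. A finite walk $a$ has length $|a|$ and final vertex $t(a)$. Concatenation is written $ab$, and $x_{[1,n]}$ is the prefix of $x$ of length $n$. A graph is \emph{irreducible} if every vertex can be reached from every other. A walk in the product graph $G\times H$ is a pair of walks of equal length, one in $G$ and one in $H$.

Fix graphs $G,H$ and a score function $P:\cE{G}\times\cE{H}\to\R$. For walks $a$ in $G$ and $c$ in $H$, both of length $n$, put $P(a,c):=\sum_{j=1}^n P(a_j,c_j)$. Define
\[
W(a;u):=\min_{c\in\cW_{|a|}(H,u)}P(a,c),
\qquad
\val(n\mid v,u):=\max_{a\in\cW_n(G,v)}W(a;u).
\]
A walk $c$ attaining the minimum is a \emph{best reply} to $a$ from $u$. The number $\val(n\mid v,u)$ is the equilibrium payoff of the $n$-round game started at $(v,u)$.

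In the infinite-round game, a strategy $\cS_A$ for Alice assigns to each initial pair $(v,u)$ an infinite walk $x$ in $G$ from $v$. A strategy $\cS_B$ for Bob assigns to $(v,u)$ and $x$ an infinite walk $y$ in $H$ from $u$. The resulting payoff is
\[
\oP(\cS_A,\cS_B\mid v,u):=\liminf_{n\to\infty}\frac1n P\big(x_{[1,n]},y_{[1,n]}\big).
\]
The pair $(\cS_A^*,\cS_B^*)$ is a \emph{Nash equilibrium} if
\[
\oP(\cS_A,\cS_B^*\mid v,u)\le\oP(\cS_A^*,\cS_B^*\mid v,u)\le\oP(\cS_A^*,\cS_B\mid v,u)
\]
for all $\cS_A$, $\cS_B$ and $(v,u)$. These inequalities force all equilibria to have the same payoff, which we denote by $\val(v,u)$. As in \cite{MY25}, starting from a pair of edges $(e_0,f_0)$ means starting from $(t(e_0),t(f_0))$, so it suffices to consider initial vertices.

The only outside fact we use is \emph{K\H{o}nig's lemma}, in the following form. Fix a vertex of a graph and a property of finite walks from that vertex. If there are arbitrarily long walks all of whose prefixes have the property, then there is an infinite walk all of whose finite prefixes have it.

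\section{Existence of a Nash equilibrium}\label{sec:nash}

\begin{thm}\label{thm:main}
Let $G$ and $H$ be finite graphs without sinks, with $H$ irreducible, and let $P:\cE{G}\times\cE{H}\to\R$. The infinite-round non-alternating game has a Nash equilibrium $(\cS_A^*,\cS_B^*)$ such that, for every initial pair $(v,u)$, the walks $x,y$ that it produces satisfy
\[
\val(v,u)=\lim_{n\to\infty}\frac1n\val(n\mid v,u)=\lim_{n\to\infty}\frac1n\sum_{j=1}^nP(x_j,y_j).
\]
In particular, both limits exist. The payoff $\val(v,u)$ is constant on each irreducible component of $G\times H$.
\end{thm}

\begin{remark}
The case where $G$ is also irreducible is \cite[Theorem 3.1]{MY25}. The hypothesis on $H$ cannot be removed, by \cite[Example 3.4]{MY25}.
\end{remark}

Replacing $P$ by $\alpha P+\beta$ with $\alpha>0$ does not affect the theorem, so we assume in the proofs that $0\le P\le 1$. Then $0\le W(a;u)\le|a|$. The following lemma says that cutting Alice's walk in two changes its worth by a bounded amount.

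\begin{lemma}\label{lem:split}
Let $H$ be irreducible and $0\le P\le1$. There is an integer $D\ge1$ such that
\begin{equation}\label{eq:split}
\big|W(ab;u)-W(a;u)-W(b;u')\big|\le D
\end{equation}
whenever $ab$ is a walk in $G$ and $H$ has a walk of length $|a|$ from $u$ to $u'$.
\end{lemma}

\begin{proof}
Let $R_n$ be the set of pairs $(w,w')$ such that $H$ has a walk of length $n$ from $w$ to $w'$. There are finitely many such sets, so $R_i=R_{i+q}$ for some $i,q\ge1$. Since $R_n$ determines $R_{n+1}$, the number $D:=iq$ satisfies $R_{kD}=R_D$ for all $k\ge1$.

Splitting Bob's reply after $m:=|a|$ edges gives
\[
W(ab;u)=\min_{c\in\cW_m(H,u)}\big[P(a,c)+W(b;t(c))\big].
\]
It is therefore enough to show that $W(b;u'')\le W(b;u')+D$ for any two vertices $u',u''$ that can be reached from $u$ in exactly $m$ steps. This is clear if $|b|\le D$. Otherwise take a best reply to $b$ from $u'$, and let $w$ be its position after $D$ steps. By irreducibility there is a walk from $u''$ to $u$, say of length $r$. From $u''$ one can thus reach both $u''$ and $u'$ in $r+m$ steps, hence $u'$ in $(r+m)D$ steps, and hence $w$ in $(r+m+1)D$ steps. By the choice of $D$, some walk of length $D$ leads from $u''$ to $w$. Substituting it for the first $D$ edges of the reply gives a reply from $u''$ that costs at most $D$ more.
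\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $(v,u)$, let $K$ be the set of pairs reachable from $(v,u)$ in $G\times H$, including $(v,u)$ itself, and set
\[
\lambda=\lambda(v,u):=\limsup_{n\to\infty}\frac1n\val(n\mid v,u).
\]

\emph{Bob's strategy.} Let $x$ be any infinite walk from $v$. Suppose that $ab$ is a prefix of $x$ and that $cd$ is a best reply to it from $u$, where $|a|=|c|=n$. By \eqref{eq:split},
\[
P(a,c)+P(b,d)=W(ab;u)\le W(a;u)+W(b;t(c))+D\le \val(n\mid v,u)+P(b,d)+D.
\]
So $P(a,c)\le\val(n\mid v,u)+D$. This applies to all prefixes of arbitrarily long best replies, and K\H{o}nig's lemma gives an infinite walk $y$ from $u$ with
\begin{equation}\label{eq:bob}
P\big(x_{[1,n]},y_{[1,n]}\big)\le\val(n\mid v,u)+D\qquad\text{for all }n.
\end{equation}
Let $\cS_B^*$ answer $x$ with such a walk $y$.

\emph{Alice's strategy.} We claim that there are $(v',u')\in K$ and an infinite walk $z$ from $v'$ with
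\begin{equation}\label{eq:good}
W\big(z_{[1,n]};u'\big)+D\ge\lambda n\qquad\text{for all }n.
\end{equation}
Suppose not. By K\H{o}nig's lemma there is an $N$ such that, for every $(v',u')\in K$, every walk of length $N$ from $v'$ has a prefix $a$, necessarily nonempty, with $W(a;u')+D<\lambda|a|$. Only finitely many pairs $(a,u')$ occur here, so there is a $\mu\in[0,\lambda)$ such that all of them satisfy $W(a;u')+D\le\mu|a|$. It follows by induction on $|b|$ that
\[
W(b;u')\le\mu|b|+N\qquad\text{for every $(v',u')\in K$ and every walk $b$ from $v'$.}
\]
Indeed, this is clear if $|b|\le N$. Otherwise write $b=ab'$ with $a$ as above, and let $u''$ be the end of any walk of length $|a|$ from $u'$. Then $(t(a),u'')\in K$, and \eqref{eq:split} gives
\[
W(b;u')\le W(a;u')+D+W(b';u'')\le\mu|a|+\mu|b'|+N.
\]
Hence $\val(n\mid v,u)\le\mu n+N$ for all $n$, contrary to the definition of $\lambda$. This proves the claim.

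Choose a walk $(a,c)$ in $G\times H$ from $(v,u)$ to the pair $(v',u')$ of the claim, and let $\cS_A^*$ play $az$. By \eqref{eq:split} and \eqref{eq:good},
\begin{equation}\label{eq:alice}
\val\big(|a|+n\mid v,u\big)\ge W\big(az_{[1,n]};u\big)\ge\lambda n-2D\qquad\text{for all }n.
\end{equation}

\emph{Conclusion.} By \eqref{eq:alice}, the upper limit defining $\lambda$ is a limit, and against $\cS_A^*$ every walk of Bob has average scores with lower limit at least $\lambda$. By \eqref{eq:bob}, against $\cS_B^*$ every walk of Alice has average scores with upper limit at most $\lambda$. Thus $(\cS_A^*,\cS_B^*)$ is a Nash equilibrium with payoff $\lambda$, and the averages converge when both strategies are used. Finally, the derivation of \eqref{eq:alice} works, with the same $z$ and $\lambda$, for any initial pair from which $(v',u')$ is reachable. So $\lambda(\tilde v,\tilde u)\ge\lambda(v,u)$ whenever $(v,u)$ is reachable from $(\tilde v,\tilde u)$, and equality holds within an irreducible component.
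\end{proof}

\section{Further questions about the non-alternating game}\label{sec:questions}

It is remarked in \cite[Section 4]{MY25} that for irreducible graphs the normalized values converge at the rate $O(1/\sqrt n)$. A few more lines give the rate $O(1/n)$. For primitive graphs and integer scores, this also follows from the eventual periodicity proved in \cite[Lemma 4.8]{MY26}.

\begin{prop}\label{prop:rate}
If $G$ and $H$ are both irreducible, then $\val(n\mid v,u)-n\val(v,u)$ is bounded in $n$, for every real score function and every initial pair $(v,u)$.
\end{prop}

\begin{proof}
Assume that $0\le P\le1$, and write $\lambda=\val(v,u)$ and $L=|\cV{G}||\cV{H}|$. The lower bound follows from \eqref{eq:alice}. For the upper bound, let $b\in\cW_n(G,v)$ attain $\val(n\mid v,u)$, where $n\ge1$, and take any $d\in\cW_n(H,u)$. Extend $b$ and $d$ to closed walks, and repeat these until their lengths agree. This shows that $(v,u)$ is reachable from $(t(b),t(d))$, and so it is reachable in fewer than $L$ steps. Hence $b$ is a prefix of a closed walk $\hat b$ of some length $\ell<n+L$, and $H$ has a closed walk of length $\ell$ at $u$. Since $P\ge0$, we have $W(\hat b;u)\ge\val(n\mid v,u)$. Applying \eqref{eq:split} with $u'=u$ to $k$ repetitions of $\hat b$ yields
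\[
\val(k\ell\mid v,u)\ge k\big(\val(n\mid v,u)-D\big).
\]
Dividing by $k$ and letting $k\to\infty$, we get $\val(n\mid v,u)\le\lambda\ell+D\le\lambda n+L+D$.
\end{proof}

\begin{example}
The rate $O(1/n)$ is best possible. Let $G$ be a single loop, and let $H$ be a cycle of length two whose edges score $0$ and $1$, in the order in which Bob meets them. The $n$-round value is $\lfloor n/2\rfloor$, while the infinite-round value is $1/2$.
\end{example}

Theorem~\ref{thm:main} answers \cite[Question 4.4]{MY25} affirmatively when Bob's graph is irreducible. Our argument depends on Lemma~\ref{lem:split} and does not address the remaining case of that question.

\begin{quest}[Meyerovitch and Young]
Must $\frac1n\val(n\mid v,u)$ converge when $H$ is reducible?
\end{quest}

\end{document}
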